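# The Cost of Removing Counters from Parameterized Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A game with $N$ count-down counters, each starting at $V$, becomes a game with one counter if the other counters are stored in the arena. This multiplies its size by about $V^{N-1}$. We show that for Pauly's graph game forms with reachability objectives this is nearly optimal, even if the arena is redesigned freely and the remaining counter may start at a far larger value.

Precisely, for every $\varepsilon>0$ there is $\delta>0$ such that the following holds for large $K$, whenever $N\ge2$, $V\ge K$ and $V^N\le 2^{K^\delta}$. Some form with at most $K$ vertices and $N$ counters of value $V$ has no one-counter equivalent with at most $V^{(1-\varepsilon)(N-1)}$ vertices and parameter at most $2^{K^{2\delta}}$. Two counters, in contrast, can simulate $N$ counters in an arena of size polynomial in $K$, $N$ and $\log V$.

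The proof gives a time–space trade-off for monotone circuits in which the space far exceeds the number of inputs. For $S$ between a fixed polynomial in $K$ and $2^{K^\delta}$, some function of $K$ variables has a monotone circuit of size $S$, yet monotone straight-line programs with $S^{1-\varepsilon}$ registers need more than $2^{K^{2\delta}}$ steps for it. This holds even if the registers contain real numbers.

## 1 Introduction

In the parameterized games of Pauly [16], counters start at given parameter values, and can only be decremented and tested for zero. If the outcomes at some leaves are treated as input bits, such a game defines a monotone boolean function, and is called a *graph game form*. Pauly asks how concise this way of defining functions is. We study the conciseness that comes from the counters.

There are two ways of dealing with a counter in [16]. One is to unfold it into the arena [16, Observation 4]. The other is to regard it as the number of iterations of a monotone function [16, Lemma 16]. For a single counter the second way is very economical: however large the parameter is, one bit per vertex is carried from each iteration to the next. With several counters, the others may change between two accesses to the chosen one. The obvious remedy is to unfold all counters but one, and then iterate.

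One might hope to do better. Two counters of value $V$ have about $V^2$ configurations, and so does one counter of value $V^2$. Could a cleverly designed small arena with one large counter define the same function?

Our main result (Theorem 3) rules this out. Over a wide range of parameter values, unfolding all counters but one is optimal up to an arbitrarily small loss in the exponent, unless the remaining parameter is exponential in a power of the original size. The obstacle lies exactly between one counter and two (Proposition 5).

A form with one counter can be evaluated by a monotone straight-line program with few registers, and we prove the lower bound for all such programs. They are introduced in Section 3. Section 4 constructs the hard game, and Section 5 contains the proof. Section 6 states the consequence for monotone circuits.

### 1.1 Related work

For a *fixed* circuit, trade-offs between time and space are the subject of pebbling theory [14]. We need a bound that holds for every circuit computing the function.

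The established method for such bounds is binary search over time. It was used for proofs by Huynh and Nordström [12], and developed in [10, 19]. It turns a boolean monotone program with $s$ registers and $T$ steps into a protocol for the Karchmer–Wigderson game of cost $O(s\log T)$. That game always has a protocol of cost linear in the number of inputs, so the method stops working once $s$ exceeds that number.

Trade-offs beyond such a threshold are called *supercritical*. For monotone circuits, supercritical trade-offs between size and *depth* were proved in [9, 18]. For space, the closest results are those of Beame, Beck and Impagliazzo [1] and of Beck, Nordström and Tang [2]. They concern resolution and polynomial calculus, and the increase in length that they force is quasi-polynomial. To our knowledge, no earlier result shows that a function with small monotone circuits needs superpolynomial length under a superlinear bound on the registers.

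Our proof uses several ideas from query-to-communication lifting:

- The passage from a formula to a monotone function goes back to Raz and McKenzie [17]; see also [10, 5].
- Spread sets and their restoration come from [8, 11]. Lemma 14 is a variant of the uniformity lemmas in [11, 5].
- The case distinction in each round is modelled on the simulation of NP queries by Göös, Kamath, Pitassi and Watson [7].

What we add is an invariant for the binary search that remains meaningful when the program can store its whole input, and a formula for which this invariant can be maintained. Keeping data in the residues of a counter is a standard device for one-counter systems; see e.g. [6, 13].

## 2 Introducing the cost of a counter

Logarithms are binary, and $[m]=\{1,\dots,m\}$. We use the following special case of [16, Definition 7].

**Definition 1.** A *reachability form* consists of a finite directed graph, a start vertex, and finitely many counters with initial values, called its *parameters*. There are three kinds of vertices.

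- At a vertex of Player 1 or Player 2, the owner chooses an outgoing edge.
- At an *access vertex* of a counter, the play follows the red edge if that counter is $0$. Otherwise the counter is decremented and the play follows the green edge.
- A *leaf* is labelled with $0$, $1$ or an input bit.

Player 1 wins a play if it reaches a leaf of value $1$. The form *defines* the function that is $1$ on exactly those inputs for which she has a winning strategy. Two forms are *equivalent* if they define the same function. The *size* of a form is its number of vertices.

**Observation 2** (cf. [16, Observation 4]). A counter with parameter $V$ can be removed by recording its value in the vertices. This multiplies the size by at most $V+1$.

In particular, a form of size $K$ with $N$ parameters equal to $V$ has a one-counter equivalent of size at most $K(V+1)^{N-1}$, with parameter $V$.

**Theorem 3.** Let $0<\varepsilon<1$ and $\delta=\varepsilon^2/500$, and let $K$ be sufficiently large in terms of $\varepsilon$. Let $N$ and $V$ be integers with

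$$N\ge2,\qquad V\ge K,\qquad V^N\le 2^{K^\delta}.\tag{1}$$

Then there is a reachability form $G$ of size at most $K$, with $N$ parameters all equal to $V$, that has the following property. Every equivalent reachability form of size $K'$ with parameters $V_1\ge V_2\ge\dots\ge V_{N'}$ satisfies

$$V_1>2^{K^{2\delta}}\qquad\text{or}\qquad K'\prod_{j\ge2}(V_j+1)>V^{(1-\varepsilon)(N-1)}.$$

A form without counters is covered by taking $N'=1$ and $V_1=0$.

**Example 4.** Take $N=2$, $\varepsilon=1/2$ and $V=K^{2c}$ for a positive integer $c$. For large $K$, the form $G$ has two polynomially bounded parameters. Yet every one-counter equivalent of size at most $K^c$ needs a parameter above $2^{K^{1/1000}}$. The exponent $1/1000$ does not depend on $c$.

Nothing of this kind happens if two counters are retained. The following is proved in the appendix.

**Proposition 5.** Every reachability form of size $K$ with $N$ parameters at most $V$, where $V\ge2$, has an equivalent with two counters, size $O(Kq^3)$ and parameters at most $(NV+1)(qV)^N$. Here $q=O(N^2\log^2V)$.

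For fixed $N$, these parameters are $V^{N+1+o(1)}$. Theorem 3 shows that the exponent $N+1$ cannot be replaced by a constant below $N-1$ while the size stays polynomial in $K$ and $\log V$.

## 3 Monotone programs with few registers

**Definition 6.** A *monotone program* has $s$ registers, which hold real numbers and are initially $0$. It is a sequence of instructions $r\leftarrow\varphi(a,b)$. Here $r$ is a register, the *operands* $a,b$ are registers or input bits, and $\varphi:\mathbb R^2\to\mathbb R$ is any function that is non-decreasing in both arguments. The output is the final content of a designated register. The *length* is the number of instructions.

Inputs may be read any number of times, and each instruction may use its own $\varphi$. Programs using only $\min$, $\max$, $0$ and $1$ are evaluations of monotone boolean circuits, with recomputation allowed.

The next lemma is the iteration of [16, Lemma 16] for a single counter.

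**Lemma 7.** The function defined by a reachability form of size $K'$ with one counter and parameter $V_1$ has a monotone program with $2K'+1$ registers and length at most $5K'^3(V_1+1)$.

*Proof.* Let $x_{v,c}\in\{0,1\}$ indicate that Player 1 wins from vertex $v$ with counter value $c$. For fixed $c$, these bits are the least solution of the following equations.

- A leaf has the value of its label.
- A vertex of Player 1 takes the maximum over its successors, and a vertex of Player 2 takes the minimum.
- If $c=0$, an access vertex takes the value $x_{u,0}$ of its red successor $u$. If $c>0$, it takes the value $x_{u,c-1}$ of its green successor $u$.

We treat $c=0,\dots,V_1$ in order, using one array for $c-1$, one array for $c$, and an accumulator. Starting from zero, $K'$ sweeps through the equations reach the least solution. A sweep takes at most $K'(K'+2)$ instructions. Copying and clearing the array takes $2K'$ more. ∎

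It therefore suffices to prove the following stronger statement.

**Theorem 8.** Under the hypotheses of Theorem 3, there is a reachability form $G$ of size at most $K$, with $N$ parameters all equal to $V$, such that:

1. every cycle of $G$ outside the leaves contains a green edge;
2. every monotone program that computes the function of $G$ with at most $3V^{(1-\varepsilon)(N-1)}$ registers has length greater than $2^{2K^{2\delta}}$.

## 4 A game that stores indices in its counters

### 4.1 The formula

Fix integers $n\ge L\ge1$ with $n\ge3$. We arrange *nodes* in layers $0,\dots,n$. Layer $0$ contains only the root $o$, and every other layer contains $n$ nodes. The nodes of layer $n$ are *terminal*. Put $d(v)=L$ if $v$ is terminal, and $d(v)=n$ otherwise. For non-terminal $v$, we write $v{\cdot}j$ for the $j$-th node of the next layer.

Each node $v$ has boolean variables $z_{v,1},\dots,z_{v,L}$ and $e_{v,0},\dots,e_{v,d(v)}$. The formula consists of these clauses:

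- **(C1)** $z_{o,i}$, for $i\in[L]$;
- **(C2)** the two unit clauses $\neg e_{v,0}$ and $e_{v,d(v)}$, for every $v$;
- **(C3)** $(\neg e_{v,j-1}\wedge e_{v,j}\wedge z_{v,i})\to z_{v\cdot j,i}$, for non-terminal $v$, $j\in[n]$ and $i\in[L]$;
- **(C4)** $(\neg e_{v,j-1}\wedge e_{v,j})\to\neg z_{v,j}$, for terminal $v$ and $j\in[L]$.

By (C2), every node selects some $j$. The root carries $L$ ones, and every non-terminal node passes its ones to the node it selects. A terminal node, however, selects a position at which it carries a zero. So the formula is unsatisfiable. It has $M\le(n^2+1)(2n+1)\le3n^3$ variables.

Fix a further integer $m$. An *index map* $\gamma$ assigns numbers in $[m]$ to some of the variables. The letter $\alpha$ always denotes an index map defined on all variables. A *table* $\beta$ assigns a bit to every pair consisting of a variable and a number in $[m]$. Together they give a partial assignment $\beta[\gamma]$, defined by $x\mapsto\beta(x,\gamma(x))$.

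There is one input bit $\langle C,\gamma\rangle$ for each clause $C$ and each index map $\gamma$ on the variables of $C$. We need two families of inputs:

- in $w^+_\alpha$, the bit $\langle C,\gamma\rangle$ is $1$ iff $\gamma\subseteq\alpha$;
- in $w^-_\beta$, the bit $\langle C,\gamma\rangle$ is $0$ iff $\beta[\gamma]$ falsifies $C$.

A function is a *separator* if it is $1$ on every $w^+_\alpha$ and $0$ on every $w^-_\beta$.

### 4.2 The game

**Lemma 9.** Let $L=(N-1)\ell$, and suppose that there are at least $\ell$ primes in $(m,2m]$. For every $V\ge(n+1)(2m)^\ell$, some separator is defined by a reachability form of size $O(n^4m^4)$ with $N$ parameters equal to $V$. Every cycle of this form outside the leaves contains a green edge.

*Proof.* We use two gadgets.

- To *write* a counter, Player 1 repeatedly chooses between leaving the gadget and moving to an access vertex of the counter. The green edge returns to her choice, and the red edge leads to the leaf $0$.
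- To *read* a counter modulo a prime $p$, the play enters a cycle of $p$ access vertices joined by green edges. The red edge by which it leaves reveals the residue of the counter. This destroys the counter's value.

Let $p_1,\dots,p_\ell$ be distinct primes in $(m,2m]$, and let $Q$ be their product. The residues of a counter modulo these primes represent $\ell$ indices. A residue outside $[m]$ is *illegal*. By the Chinese remainder theorem, Player 1 can write any $\ell$ indices with fewer than $Q$ decrements.

Split $[L]$ into $N-1$ blocks of size $\ell$. While the play is at node $v$, the indices of $z_{v,1},\dots,z_{v,L}$ are held in $N-1$ counters, one for each block. The remaining counter is spare. Indices of $e$-variables are held in the vertex.

To *test* a clause $C$ means to read the indices of its $z$-variables and move to the corresponding leaf $\langle C,\gamma\rangle$. If an index is illegal, the play moves to the leaf $0$ instead. No test below reads a counter twice.

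The game proceeds as follows.

1. Player 1 writes the indices of the root's $z$-variables. Player 2 may test a clause (C1). Otherwise the play goes to step 2 with $v=o$.
2. Player 1 announces indices for $e_{v,0},e_{v,1},\dots$ in turn, and the vertex remembers the last two. After the first announcement, Player 2 may test $\neg e_{v,0}$. After the announcement for $e_{v,j}$ with $j\ge1$, he may *select* $j$. At $j=d(v)$ he must select $j$ or test $e_{v,d(v)}$.
3. Suppose he selects $j$. If $v$ is terminal, the clause (C4) for $v,j$ is tested. Otherwise the blocks are treated one after another. Player 1 writes the block's indices for $v{\cdot}j$ into the spare counter. Player 2 may then test the clause (C3) for $v,j$ and any $i$ in the block. If he declines, the counter holding this block for $v$ becomes the spare one. After the last block, the play returns to step 2 at the node $v{\cdot}j$.

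The roles of the counters are determined by the layer and the current block. So a vertex records a node, a number $j$, a block or a position $i$, two indices, two residues and a bounded amount of control information. This gives $O(n^4m^4)$ vertices, and the number of input bits obeys the same bound. Cycles occur only inside the two gadgets.

On $w^+_\alpha$, Player 1 always uses the indices given by $\alpha$. Each counter is written at most once per layer, so the parameter $V\ge(n+1)Q$ suffices. Every play ends with a test, and every test reaches a leaf of value $1$.

On $w^-_\beta$, Player 2 evaluates each variable by looking up its index in $\beta$. Whenever an available test has an illegal index or a falsified clause, he performs it and wins. Otherwise, in step 2, he selects the first $j$ for which $e_{v,j}$ evaluates to $1$; the clauses (C2) ensure that there is one and that $j\ge1$. As long as the play continues, (C1) and (C3) ensure that all $z$-variables of the current node evaluate to $1$. So if a terminal node is reached, the tested clause (C4) is falsified. ∎

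### 4.3 Scenarios

The lower bound needs one property of the formula: a locally consistent assignment to fewer than $L$ variables brings a contradiction only slightly closer.

**Definition 10.** A *scenario* consists of a set $D$ of nodes containing the root, a *label* $\lambda(v)\subseteq[L]$ for each $v\in D$, and a *choice* $j\in[d(v)]$ for some of the nodes $v\in D$. We require that:

- $\lambda(o)=[L]$;
- if a non-terminal $v$ has choice $j$, then $v{\cdot}j\in D$ and $\lambda(v{\cdot}j)=\lambda(v)$;
- if a terminal $v$ has choice $j$, then $j\notin\lambda(v)$.

A scenario assigns values to some variables. For $v\in D$, it sets $z_{v,i}$ to $1$ if $i\in\lambda(v)$, and to $0$ otherwise. If $v$ has choice $j$, it sets $e_{v,j'}$ to $1$ if $j'\ge j$, and to $0$ otherwise.

A scenario *extends* another if it retains its nodes, labels and choices. A partial assignment $\pi$ is *possible for* a scenario $\sigma$ if some extension of $\sigma$ assigns all the values in $\pi$.

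A node is *full* if its label is $[L]$. A scenario is *$k$-small* if it has at most $2k+1$ nodes and no full node beyond layer $k$.

No scenario falsifies a clause. An assignment that is impossible for $\sigma$ is also impossible for every extension of $\sigma$.

**Lemma 11.** Let $\sigma$ be a $k$-small scenario.

1. If $2k<n$, then for every variable $x$, some $(k+1)$-small extension of $\sigma$ assigns a value to $x$.
2. If $\pi$ is possible for $\sigma$ and involves $k'<L$ variables, then some $(k+k')$-small extension of $\sigma$ assigns all the values in $\pi$.

*Proof.* For the first claim, let $x$ belong to the node $v$. If $v$ is absent, add it with the empty label. If $x$ is still unassigned, then $v$ needs a choice. A terminal $v$ is not full, since $k<n$, so we can choose $j\notin\lambda(v)$. For a non-terminal $v$, at most $2k<n$ nodes of the next layer are present. We add an absent one, give it the label $\lambda(v)$, and choose it.

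For the second claim, let $\tau$ be an extension of $\sigma$ that assigns $\pi$. Add to $\sigma$ the node of each variable of $\pi$. For each $e$-variable of $\pi$, also add the choice that $\tau$ makes at its node, together with the chosen node if there is one. This adds at most $2k'$ nodes and $k'$ choices.

It remains to label the new nodes. View the new choices at non-terminal nodes as undirected edges. The label in $\tau$ is constant on each connected component. On a component that contains a node of $\sigma$, keep this label. On any other component, use the set of those $i$ for which $\pi$ sets $z_{v,i}=1$ at some node $v$ of the component.

This set is contained in the label used by $\tau$. Hence the zeros of $\pi$ are respected, and the choices at terminal nodes remain legal. The set also has at most $k'<L$ elements. So every full node is joined to a full node of $\sigma$ by at most $k'$ edges, and lies in a layer at most $k+k'$. ∎

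## 5 Proving the main theorem

**Proposition 12.** Let $n,L,m,h$ be positive integers with $m\ge600n^4$ and $10hL\log m\le n$. If a monotone program with

$$s\le\frac14\left(\frac{m}{400n^4}\right)^{L}$$

registers computes a separator, then its length exceeds $2^h$.

Put $\kappa=200n^4$ and $\Lambda=L\log m$. The hypotheses give $n>90$, hence $\log m>30$ and $L\le n/300$.

### 5.1 Spread sets

Let $X$ be a non-empty set of total index maps, and write $X_\gamma=\{\alpha\in X:\gamma\subseteq\alpha\}$. For a set $F$ of variables, we call $X$ *$q$-spread outside $F$* if $|X_\gamma|\le q^{-|I|}|X|$ for every index map $\gamma$ whose domain $I$ is disjoint from $F$.

**Lemma 13.** For all $X$, $F$ and $q\ge1$, there is an index map $\gamma$ with domain $I$ disjoint from $F$ such that $|X_\gamma|\ge q^{-|I|}|X|$ and $X_\gamma$ is $q$-spread outside $F\cup I$.

*Proof.* The empty map satisfies the inequality. Take a maximal map that satisfies it. A violation of spreadness would give a larger one. ∎

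The *density* of a set $Y$ of tables is its proportion among all tables. We call $\alpha$ *generic for $Y$ outside $F$* if

$$\Pr_{\beta\in Y}\big[\beta[\alpha]\text{ extends }\pi\big]\ge2^{-|I|-1}$$

for every set $I$ of variables disjoint from $F$ and every $\pi\in\{0,1\}^I$.

We use Bonami's hypercontractive inequality [3] (see [15, Chapter 9]). For a real function $f$ on a boolean cube with the uniform measure, and for $0\le\eta\le1$, it states that

$$\sum_A\eta^{|A|}\hat f(A)^2\le\|f\|_{1+\eta}^2.$$

**Lemma 14.** If $X$ is $\kappa$-spread outside $F$, and $Y$ has density at least $2^{-n}$, then at least half of the elements of $X$ are generic for $Y$ outside $F$.

*Proof.* Let $\mu$ be the density of $Y$, and put $f=1_Y/\mu$. Then $\hat f(\emptyset)=1$ and $\|f\|_{1+1/n}=\mu^{-1/(n+1)}\le2$. Hence $\sum_An^{-|A|}\hat f(A)^2\le4$.

Write $\bar\alpha=\{(x,\alpha(x)):x\notin F\}$. For uniform $\alpha\in X$, spreadness gives $\Pr[A\subseteq\bar\alpha]\le\kappa^{-|A|}$. By Markov's inequality, at least half of all $\alpha\in X$ satisfy

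$$\sum_{A\subseteq\bar\alpha}(\kappa/n)^{|A|}\hat f(A)^2\le8.$$

For such an $\alpha$, the Cauchy–Schwarz inequality and $Mn/\kappa\le3/200$ give

$$\Big(\sum_{\emptyset\ne A\subseteq\bar\alpha}|\hat f(A)|\Big)^2\le8\big((1+n/\kappa)^M-1\big)<\frac14.$$

The probability that $\beta[\alpha]$ extends $\pi$ equals $2^{-|I|}\big(1+\sum_A\pm\hat f(A)\big)$, where $A$ ranges over the non-empty subsets of $\{(x,\alpha(x)):x\in I\}$. It is therefore at least $2^{-|I|-1}$. ∎

### 5.2 The search over time

*Proof of Proposition 12.* Suppose that the length is at most $2^h$, and pad it to exactly $2^h$. For a register $r$, let $r_t(\alpha)$ and $r_t(\beta)$ be its contents after $t$ steps on the inputs $w^+_\alpha$ and $w^-_\beta$. The register *distinguishes* $(\alpha,\beta)$ at time $t$ if $r_t(\alpha)>r_t(\beta)$.

We perform $h$ rounds. After $g$ rounds we have times $t_0<t_1$ with $t_1-t_0=2^{h-g}$. We also have a set $F$ of variables, a non-empty set $X$ of total index maps, a set $Y$ of tables, and a scenario $\sigma$. Writing

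$$\Delta(F,X)=|F|+\log\frac{m^{M-|F|}}{|X|},$$

we maintain the following invariants.

- **(a)** All elements of $X$ agree on $F$, and $X$ is $(m/2)$-spread outside $F$.
- **(b)** The scenario $\sigma$ is $|F|$-small and assigns all variables of $F$. For all $(\alpha,\beta)\in X\times Y$, the assignment $\beta[\alpha]$ agrees with $\sigma$ on $F$.
- **(c)** $\Delta(F,X)\le2g\Lambda$, and $Y$ has density at least $2^{-4g\Lambda-|F|}$.
- **(d)** Some register distinguishes all pairs of $X\times Y$ at time $t_1$.
- **(e)** For each register $r$ and each $\alpha\in X$, there is a set $I_{r,\alpha}$ of fewer than $L$ variables with the following property. If $\beta\in Y$ and $r$ distinguishes $(\alpha,\beta)$ at time $t_0$, then the restriction of $\beta[\alpha]$ to $I_{r,\alpha}$ is impossible for $\sigma$.

The usual binary search demands that no register distinguishes any pair at time $t_0$. That cannot be achieved once the program has copied its input. Invariant (e) demands only that every such distinction has a short explanation.

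Since the elements of $X$ agree on $F$, we have $|F|\le\Delta(F,X)\le2h\Lambda\le n/5$. Invariants (d) and (e) survive shrinking $X$ and $Y$ and extending $\sigma$.

Initially $t_0=0$, $t_1=2^h$ and $F=\emptyset$. The sets $X$ and $Y$ contain all total index maps and all tables, and $\sigma$ contains only the root. The output register gives (d). Invariant (e) holds because all registers start at $0$.

**Pieces.** Consider a round that starts with $g<h$, and let $t=(t_0+t_1)/2$. A *piece* is a pair $(P,\gamma)$ such that:

- $\gamma$ is an index map on a set $I$ of fewer than $L$ variables outside $F$;
- $P\subseteq X_\gamma$ and $|P|\ge m^{-L}|X|$;
- $P$ is $\kappa$-spread outside $F\cup I$.

We claim that every $Z\subseteq X$ with $|Z|>|X|/(4s)$ contains a piece. Apply Lemma 13 to $Z$ with $q=\kappa$, and put $P=Z_\gamma$. By (a),

$$\frac{\kappa^{-|I|}}{4s}<\frac{|P|}{|X|}\le\Big(\frac2m\Big)^{|I|}.$$

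Thus $(m/(2\kappa))^{|I|}<4s\le(m/(2\kappa))^L$, and so $|I|<L$. Moreover, $|P|/|X|\ge\kappa^{-L}(2\kappa/m)^L\ge m^{-L}$. This proves the claim.

Call $\alpha\in X$ *supported for $r$* if there is a piece $(P,\gamma)$ such that $\alpha\in P$ and $\alpha$ minimizes $r_t$ on $P$. Every piece contains a supported element. By the claim, at most $|X|/(4s)$ elements are unsupported for any given $r$.

For a register $r$, a piece $(P,\gamma)$, and an assignment $\pi$ to the domain of $\gamma$ that is possible for $\sigma$, put

$$Y(r,P,\gamma,\pi)=\Big\{\beta\in Y:\ \beta[\gamma]=\pi\ \text{ and }\ r_t(\beta)<\min_{\alpha\in P}r_t(\alpha)\Big\}.$$

**Case 1: one of these sets has size at least $m^{-3L}|Y|$.** Let $Y'$ be that set. Put $X'=P$ and $F'=F\cup\operatorname{dom}\gamma$, and replace $t_1$ by $t$. The register $r$ then witnesses (d). By Lemma 11(2), some $|F'|$-small extension $\sigma'$ of $\sigma$ assigns $\pi$.

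**Case 2: all these sets are smaller.** For fixed $r$, $\gamma$ and $\pi$, the sets form a chain as $P$ varies. So their union also has size below $m^{-3L}|Y|$. The number of triples $(r,\gamma,\pi)$ is at most $s(2Mm+1)^L\le m^{3L}/4$. Removing all the sets from $Y$ therefore leaves a set $Y'$ with $|Y'|\ge\frac34|Y|$.

Let $X'$ consist of the elements that are supported for every register. Then $|X'|\ge\frac34|X|$. Hence $X'$ is $(3m/8)$-spread outside $F$, and in particular $\kappa$-spread. Put $F'=F$ and $\sigma'=\sigma$, and replace $t_0$ by $t$.

To verify (e), take a register $r$ and $\alpha\in X'$. Let $(P,\gamma)$ be a piece showing that $\alpha$ is supported for $r$, and put $I_{r,\alpha}=\operatorname{dom}\gamma$. If $\beta\in Y$ satisfies $r_t(\beta)<r_t(\alpha)$, and $\beta[\gamma]$ is possible for $\sigma$, then $\beta$ has been removed. So (e) holds for $Y'$.

**Restoring spreadness.** In both cases the primed objects satisfy (b), (d) and (e). The elements of $X'$ agree on $F'$, and $X'$ is $\kappa$-spread outside $F'$. Adding a variable to the first argument of $\Delta$ changes its value by $1-\log m<0$, so

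$$\Delta(F',X')\le\Delta(F,X)+\Lambda.$$

The density of $Y'$ is at least $2^{-4g\Lambda-|F|-3\Lambda}\ge2^{-6h\Lambda}\ge2^{-n}$.

Let $Z$ be the set of elements of $X'$ that are generic for $Y'$ outside $F'$. Lemma 14 gives $|Z|\ge|X'|/2$. Apply Lemma 13 to $Z$ and $F'$ with $q=m/2$, obtaining a map $\gamma'$ with domain $I'$. Put $X''=Z_{\gamma'}$ and $F''=F'\cup I'$. Then (a) holds, and

$$\Delta(F'',X'')\le\Delta(F',Z)+|I'|(1-\log m)+|I'|\log\frac m2=\Delta(F',Z)\le2(g+1)\Lambda.$$

In particular, $|F''|\le n/5$. Repeated use of Lemma 11(1) gives an $|F''|$-small extension $\sigma''$ of $\sigma'$ that assigns all variables of $I'$.

Let $Y''$ consist of those $\beta\in Y'$ for which $\beta[\gamma']$ agrees with $\sigma''$. Since $\gamma'$ is a restriction of a generic element, $|Y''|\ge2^{-|I'|-1}|Y'|$. So $Y''$ has density at least $2^{-4(g+1)\Lambda-|F''|}$. All five invariants now hold for $g+1$.

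**The last step.** After $h$ rounds we have $t_1=t_0+1$. The register in (d) is a non-decreasing function of two operands at time $t_0$. (If this step does not write it, take the register itself as both operands.) Hence, for every pair in $X\times Y$, one of the operands is larger on $w^+_\alpha$ than on $w^-_\beta$.

By (a), (c) and Lemma 14, some $\alpha\in X$ is generic for $Y$ outside $F$. Associate a set of variables with each operand. For a register $r$, take $I_{r,\alpha}$. For an input bit $\langle C,\gamma\rangle$, take the variables of $C$.

If an operand is larger on $w^+_\alpha$ than on $w^-_\beta$, where $\beta\in Y$, then the restriction of $\beta[\alpha]$ to the associated set is impossible for $\sigma$. For a register, this is (e). For an input bit, it holds because $\beta[\alpha]$ then falsifies $C$.

The union $I$ of the two sets has at most $8L$ variables, and $|F|+8L<n/2$. By Lemma 11(1), some extension $\tau$ of $\sigma$ assigns all variables of $I$. By genericity and (b), there is $\beta\in Y$ such that $\beta[\alpha]$ agrees with $\tau$ on $I$. For this $\beta$ both restrictions are possible for $\sigma$, so neither operand is larger on $w^+_\alpha$. This is a contradiction. ∎

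### 5.3 Choosing the parameters

*Proof of Theorem 8.* Put

$$m=\lfloor K^{\varepsilon/5}\rfloor,\qquad n=\lfloor m^{\varepsilon/25}\rfloor=K^{4\delta-o(1)},\qquad h=\lceil2K^{2\delta}\rceil.$$

All estimates below are for sufficiently large $K$. Let $\ell$ be the largest integer with $(n+1)(2m)^\ell\le V$, and put $L=(N-1)\ell$. Since $2m(n+1)\le m^2\le V^{2\varepsilon/5}$, we have $\ell\ge1$ and $(2m)^\ell\ge V^{1-2\varepsilon/5}$.

By (1), $L\log m\le N\log V\le K^\delta$. Hence $10hL\log m\le30K^{3\delta}\le n$. Also $m\ge600n^4$, so the hypotheses of Proposition 12 hold.

Since $\ell\le n\le m^{1/25}$, the prime number theorem provides $\ell$ primes in $(m,2m]$. Lemma 9 gives a form $G$ of size $O(n^4m^4)\le m^5\le K$ that satisfies the first claim and defines a separator. Finally,

$$\frac14\Big(\frac m{400n^4}\Big)^L\ \ge\ (2m)^{(1-\varepsilon/5)L}\ \ge\ V^{(1-3\varepsilon/5)(N-1)}\ \ge\ 3V^{(1-\varepsilon)(N-1)}.$$

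Proposition 12 gives the second claim. ∎

*Proof of Theorem 3.* Take $G$ from Theorem 8, and suppose that an equivalent form violates both inequalities. Unfold all its counters except the first. This gives a one-counter form of size $K''\le V^{(1-\varepsilon)(N-1)}\le2^{K^\delta}$. By Lemma 7, its function has a monotone program with at most $3K''$ registers and length at most

$$5\cdot2^{3K^\delta}\big(2^{K^{2\delta}}+1\big)\le2^{2K^{2\delta}}.$$

This contradicts Theorem 8. ∎

## 6 Application to monotone circuits

A monotone circuit with $S$ gates of fan-in two can be evaluated with $S$ registers in $S$ steps. At the other extreme, two registers suffice for any monotone function of $K$ variables, by evaluating its disjunctive normal form in $O(K2^K)$ steps. Our result shows that a small polynomial saving in registers can already force length exponential in a power of $K$.

**Corollary 15.** For every $0<\varepsilon<1$ there are $c,\delta>0$ such that the following holds for all sufficiently large $K$ and all $S$ with $K^c\le S\le2^{K^\delta}$. Some function of at most $K$ variables has a monotone boolean circuit of size at most $S$, while every monotone program computing it with at most $S^{1-\varepsilon}$ registers has length greater than $2^{K^{2\delta}}$.

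*Proof.* Put $N=\lceil8/\varepsilon\rceil$, $c=N+3$ and $V=\lfloor S^{1/c}\rfloor$. Apply Theorem 8 with $\varepsilon/4$ in place of $\varepsilon$, and take its $\delta$.

By the first claim of that theorem, unfolding all counters of $G$ gives an acyclic game. This is a monotone circuit with at most $K^2(V+1)^N\le V^{N+3}\le S$ gates of fan-in two.

Since $(1-\varepsilon/4)(N-1)/(N+3)>1-3\varepsilon/4$, we have $V^{(1-\varepsilon/4)(N-1)}\ge S^{1-\varepsilon}$ for large $K$. The second claim gives the lower bound. ∎

## 7 Conclusion

In the range (1), and for reachability objectives, we have determined the cost of reducing $N$ counters to one, provided the remaining parameter is at most $2^{K^{2\delta}}$. The size grows by a factor of about $V^{N-1}$, up to a factor $K$ and an arbitrarily small loss in the exponent. Reducing to two counters has only polynomial cost in the size.

These results concern the conciseness provided by counters. The conciseness provided by cycles alone [16, Open Question 11] is a separate matter; it is at most quadratic when fan-in is bounded (see e.g. [4]). We made no attempt to optimize $\delta$, and we leave two questions.

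**Open Question 16.**

1. Does Theorem 3 hold when the equivalent form may use a parity condition with arbitrarily many priorities?
2. For $S$ polynomial in $K$, can the length bound in Corollary 15 be raised to $2^{K^{1-o(1)}}$?

## Appendix: Two counters suffice

*Proof of Proposition 5.* Go through the primes in increasing order and form $N$ consecutive groups, closing a group as soon as its product $Q_j$ exceeds $V$. Each group has at most $\log V+1$ members. So all primes used are at most some $q=O(N^2\log^2V)$, and $Q=\prod_jQ_j\le(qV)^N$.

The new form has two counters, one of which is *active*. The vertex records which one. The residue of the active counter modulo $Q_j$ represents the value of the $j$-th old counter. Both parameters are chosen in $[NVQ,(NV+1)Q)$, with the active one representing the old parameters.

We replace each access vertex of the $j$-th old counter, using the gadgets of Lemma 9. Player 1 has two options.

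- She claims that the old counter is zero. Player 2 may challenge this by choosing a prime dividing $Q_j$, at which the residue must be zero. If he does not, the red edge is followed.
- She names a prime dividing $Q_j$ and claims that the residue at this prime is non-zero. Player 2 may challenge this. If he does not, she writes the inactive counter. He may then challenge at any prime $p$ dividing $Q$. The new residue modulo $p$ must be one less than the old one if $p\mid Q_j$, and equal to it otherwise. If he does not challenge, the counters exchange roles and the green edge is followed.

A challenge reads the relevant residues and ends the play. Player 1 wins it exactly if the stated requirement holds. Each replacement has $O(q^3)$ vertices.

Suppose that Player 1 wins the old game. She follows her winning strategy, and claims and writes truthfully. There are at most $NV$ writes, each using fewer than $Q$ decrements, so no write exhausts a counter. She wins every challenge, and also every play without a challenge.

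Otherwise Player 2 has a winning strategy in the old game. He follows it and challenges the first false claim or incorrect write. If there is none, the play either mirrors an old play that he wins, or ends at the leaf $0$ during a write. ∎
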